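# The Cost of Eliminating Ceteris Paribus Operators

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The article studies how many modal operators are needed to rewrite a formula of the ceteris paribus logic PECP as an equivalent formula of S5. If each operator holds at most $k$ atoms fixed and the modal depth is at most $d$, the supremum of the blow-up factor is exactly $2^{kd}$, which is the bound given by the logic's reduction axiom. At unrestricted depth, $n$ operators can require $2^k n^{k-2}$ operators of S5, and $2^k n^{k+2}$ suffice when arbitrary Boolean connectives are allowed. With those connectives, the exponent of $n$ becomes $(1+o(1))\,k/\log_2 k$ if the sets of atoms are nested. With the usual connectives, translations of polynomial length exist for every fixed $k$, but not if $k$ grows unboundedly with the formula, however slowly.

## 1. INTRODUCTION

In the propositional equivalence ceteris paribus logic (PECP), the formula $\langle X\rangle\varphi$ says that $\varphi$ holds at some state that agrees with the current one on the atoms in $X$. The logic is a fragment of the ceteris paribus logic of [vBGR09]. Grossi, Lorini and Schwarzentruber [GLS13] introduced it to compare logics of game forms, with $X$ encoding the actions of a coalition.

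Two translations of PECP into S5 are considered in [GLS13]. The first applies the axiom Reduce and preserves truth, but its blow-up accumulates with modal depth. The second introduces fresh atoms and preserves only satisfiability. It has length $2^k\cdot\mathrm{poly}(|\varphi|)$ when all sets $X$ have at most $k$ elements. This leaves open whether a better truth-preserving translation could avoid the accumulation too.

We show that none can, and we measure the loss. The blow-up of Reduce is described in [GLS13] as a tower of exponentials. It is in fact a factor $2^k$ per level of modal depth, and our first result is that no translation achieves a smaller factor. Very deep formulae do admit better translations, which are polynomial for every fixed $k$. The degree of the polynomial must, however, grow with $k$.

*Structure of the paper.*
Section 2 recalls PECP, defines the cost of a formula and discusses earlier work.

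Section 3 develops the tool behind our lower bounds: S5 formulae shrink when part of the model is fixed at random.

Section 4 bounds the cost in terms of modal depth and in terms of the number of operators. It also treats formulae coming from individual STIT, and the nested fragment of PECP.

Section 5 determines which bounds on the size of the sets $X$ allow translations of polynomial length.

Section 6 concludes. Three proofs are deferred to the appendix.

## 2. PECP AND ITS TRANSLATIONS INTO S5

### 2.1 Syntax and semantics

The formulae of PECP are given by

$$\varphi ::= p \mid \neg\varphi \mid (\varphi\wedge\varphi) \mid \langle X\rangle\varphi$$

where $p$ ranges over a countably infinite set of atoms and the *signature* $X$ is a finite set of atoms. The other connectives and the duals $[X]$ are abbreviations, and are expanded before anything is counted. We write $\Diamond$ for $\langle\emptyset\rangle$. The language $\mathcal L_\Box$ of S5 is the fragment whose only modal operator is $\Diamond$.

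Suppose the atoms of a formula lie in a finite set $A$. Its truth then depends only on the current valuation of $A$ and on which valuations of $A$ occur in the model. We therefore identify states with subsets of $A$.

DEFINITION 1. *(Models) A model over $A$ is a non-empty set $W\subseteq 2^A$. For $w\in W$ the Boolean clauses are standard, and*

$$W,w\models p \iff p\in w;$$

$$W,w\models\langle X\rangle\varphi \iff W,u\models\varphi \text{ for some } u\in W \text{ with } u\cap X=w\cap X.$$

*Two formulae are equivalent, noted $\equiv$, if they agree at all states of all models.*

For $a\subseteq X$ let $\widehat a=\bigwedge_{p\in a}p\wedge\bigwedge_{p\in X\setminus a}\neg p$. In dual form, Reduce is the equivalence

$$\langle X\rangle\varphi\;\equiv\;\bigvee_{a\subseteq X}\big(\widehat a\wedge\Diamond(\widehat a\wedge\varphi)\big). \tag{1}$$

### 2.2 The cost of a formula

The *length* $|\varphi|$ counts all symbols, including the atoms in signatures. We write $n(\varphi)$ for the number of occurrences of modal operators. The *depth* of $\varphi$ is its modal depth, and its *width* is the largest size of a signature in it. As in [GLS13], $\varphi$ is *nested* if its signatures are linearly ordered by inclusion. Throughout, $k\geq1$ is a bound on the width, $K=2^k$, and logarithms are binary.

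DEFINITION 2. *(Cost) Let $\mathcal L^*_\Box$ extend $\mathcal L_\Box$ with a connective for every Boolean function of every arity. Then $\mathrm{cost}(\varphi)$ is the least value of $n(\psi)$ over all $\psi\in\mathcal L^*_\Box$ with $\psi\equiv\varphi$.*

A lower bound on cost is thus a lower bound on the length of every equivalent S5 formula, whatever its connectives. We may assume that $\psi$ uses only atoms of $\varphi$, since any others can be replaced by $\bot$.

### 2.3 PECP and the succinctness of modal logics

Exponential reductions in the style of (1) are also used for ceteris paribus counterfactuals [GT16] and for the logic of binary classifiers [LL21]. They give upper bounds. We know of no earlier lower bound for operators of bounded width.

Lower bounds are known for other logics with reduction axioms. Public announcements give exponential succinctness over arbitrary Kripke models [Lut06, vDFvdHI14], and over S5 models with at least four agents [FvdHIK11]. Our hard formulae are built by iterated relativization, which is also the operation behind announcements. The arguments in those works exploit the shape of the accessibility relations, whereas our target logic has only the universal relation.

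The closest work on that target is by Berkholz, Kuske and Schwarz [BKS24]. They too count modal operators, and they show that S5 formulae can be balanced. Our upper bounds are balancing arguments in the tradition of Spira [Spi71]. Our lower bounds adapt Subbotovskaya's idea of shrinking a formula by a random restriction [Sub61].

## 3. SHRINKING S5 FORMULAE

### 3.1 Formulae as forests of queries

Let $\psi\in\mathcal L^*_\Box$ be over $A$. Call each occurrence of $\Diamond$ a *node*. The *children* of a node are the outermost nodes in its scope, so the nodes form a forest. In a given model, the subformula starting at a node has the same truth value at all states. We call it the *value* of the node.

Let $\sigma$ assign truth values to the children of a node $v$. Substituting these values makes the scope of $v$ propositional. The set $Q_v(\sigma)\subseteq2^A$ of valuations satisfying it is a *query* of $v$. Writing $\sigma_v(W)$ for the values of the children in $W$, we have

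$$v \text{ is true in } W \iff Q_v(\sigma_v(W))\cap W\neq\emptyset.$$

The truth of $\psi$ at $w$ is a function of $w$ and of the values of the roots, which we call the *output function*. Conversely, since all connectives are available, any forest with any queries and any output function describes a formula of $\mathcal L^*_\Box$ with one $\Diamond$ per node.

FACT 1. *(One operator) If $|X|=k$ and $p\notin X$, then $\mathrm{cost}(\langle X\rangle p)\geq K$.*

PROOF. For $S\subseteq 2^X$ consider the model $2^X\cup\{a\cup\{p\}: a\in S\}$. The formula holds at $a\subseteq X$ iff $a\in S$. Hence the values of the roots determine $S$. There are $2^K$ choices of $S$, so there are at least $K$ roots. □

### 3.2 Restrictions

DEFINITION 3. *(Restriction) Let $\varphi$ be over $A$ and $\varphi'$ over $A'$. Let $C\subseteq2^{A'}$ and $\iota:2^A\to2^{A'}$, and write $Z^+=C\cup\iota(Z)$. The pair $(C,\iota)$ restricts $\varphi'$ to $\varphi$ if, for all models $Z$ over $A$ and all $w\in Z$,*

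$$Z,w\models\varphi\iff Z^+,\iota(w)\models\varphi'.$$

Our restrictions come from relativization. Let $\varphi^\pi$ be defined by $(\langle X\rangle\theta)^\pi=\langle X\rangle(\pi\wedge\theta^\pi)$, leaving atoms unchanged and commuting with the connectives. Then

$$n(\varphi^\pi)=n(\varphi)\,(1+n(\pi)). \tag{2}$$

The next fact follows by induction on $\varphi$.

FACT 2. *(Relativization) Let $A\subseteq A'$ and $\iota(u)\cap A=u$ for all $u\subseteq A$. Suppose that in every model $Z^+$ the formula $\pi$ holds exactly on $\iota(Z)$. Then $(C,\iota)$ restricts $\varphi^\pi$ to $\varphi$, for every $\varphi$ over $A$.*

Now let $(C,\iota)$ restrict $\varphi'$ to $\varphi$. Let $\psi\in\mathcal L^*_\Box$ agree with $\varphi'$ on all models $Z^+$, and fix a *reference model* $B$ over $A'$. A query $Q$ is *stable* if, for every model $Z$, it meets $Z^+$ iff it meets $B$.

Let $H_i$ be the set of nodes $v$ of $\psi$ such that $Q_v(\sigma)$ is unstable for some $\sigma$ that differs from $\sigma_v(B)$ in at most $i$ places.

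LEMMA 1. *(Pruning) In this situation:*

(i) $\mathrm{cost}(\varphi)\leq|H_0|+|H_1|$;

(ii) *if $|H_h|\leq h$, then $\mathrm{cost}(\varphi)\leq|H_h|$.*

PROOF. Call a node *passive* if, across the models $Z^+$, its value is a function of the values of its children. We first show that $\mathrm{cost}(\varphi)\leq|U|$ whenever all nodes outside $U$ are passive.

Form the forest on $U$ in which the children of a node are its nearest descendants in $U$. By induction, the value of a node outside $U$ is a function of the values of its nearest descendants in $U$. So the new children of $v\in U$ determine the values of its old children, and hence its old query $Q$. Give $v$ the new query $2^A$ if $Q$ meets $C$, and $\iota^{-1}(Q)$ otherwise. By induction, $v$ then has the value in $Z$ that it had in $Z^+$. The new roots determine the values of the old roots. Composing the output function with $\iota$ therefore gives a formula equivalent to $\varphi$, with $|U|$ nodes.

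Call a node *live* if it or one of its descendants is in $H_0$. By induction, a node that is not live has the same value in every $Z^+$ as in $B$.

Suppose that $v\notin H_i$ has at most $i$ live children. Then $\sigma=\sigma_v(Z^+)$ differs from $\sigma_v(B)$ in at most $i$ places, so $Q_v(\sigma)$ is stable. Thus $v$ is true in $Z^+$ iff $Q_v(\sigma)$ meets $B$. This depends on $\sigma$ only, so $v$ is passive.

For (i), let $U$ consist of $H_1$ and the nodes with at least two live children. The live nodes form a forest whose leaves lie in $H_0$, so there are at most $|H_0|$ nodes of the second kind.

For (ii), every node has at most $|H_0|\leq|H_h|\leq h$ live children, so we can take $U=H_h$. □

LEMMA 2. *(Shrinkage) Let $(C,\iota)$ be a random restriction of $\varphi'$ to $\varphi$, and let $B$ be a fixed model that always includes every $Z^+$. If each state of $B$ lies outside $C$ with probability at most $1/K$, then*

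$$\mathrm{cost}(\varphi')\geq\frac K3\,\mathrm{cost}(\varphi).$$

PROOF. Take $\psi\equiv\varphi'$ with $T=\mathrm{cost}(\varphi')$ nodes. A query disjoint from $B$ is always stable. A query containing a state $x\in B$ is stable whenever $x\in C$. Hence each fixed query is unstable with probability at most $1/K$.

Since $B$ is fixed, membership of a node $v$ in $H_0$ depends on one fixed query. Membership in $H_1$ depends on $1+m_v$ fixed queries, where $m_v$ is the number of children of $v$. As $\sum_v m_v\leq T$, the expectation of $|H_0|+|H_1|$ is at most $3T/K$. Lemma 1(i) gives the claim. □

## 4. THE COST OF ELIMINATION

### 4.1 Formulae of bounded depth

For given width and depth, Reduce cannot be improved even by a constant factor. The proof is in Appendix A.

THEOREM 1. *(Optimality of Reduce) Let $k,d\geq1$, and consider formulae of width at most $k$ and depth at most $d$.*

1. *Each such $\varphi$ has an equivalent in $\mathcal L_\Box$ with at most $2^{kd}\,n(\varphi)$ operators.*
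2. *For every $\varepsilon>0$, some such $\varphi$ with $n(\varphi)\geq1$ has $\mathrm{cost}(\varphi)\geq(1-\varepsilon)\,2^{kd}\,n(\varphi)$.*

For $k=1$ this says that operators which hold a single atom fixed already force a doubling at every level.

### 4.2 Formulae of arbitrary depth

On a chain of $n$ operators, Reduce produces about $2^{kn}$ diamonds. This is far more than the cost.

THEOREM 2. *(Cost of $n$ operators) Let $k\geq1$.*

1. *Every formula of width at most $k$ with $n$ operators has cost at most $2^k n^{k+2}$.*
2. *If $n$ is a power of $2$, some formula of width $k$ and length $O(kn)$ with $n$ operators has cost at least $2^k n^{k-2}$.*

PROOF. Item 1 is proved in Appendix B. For item 2, let $\varphi$ be over $A$. Take a set $X$ of $k$ fresh atoms and a further fresh atom $q$, and put

$$\pi=[X]\neg q.$$

Let $B$ consist of all subsets of $A\cup X\cup\{q\}$. Choose $b\subseteq X$ uniformly at random, and set

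$$C=\{x\in B: x\cap X\neq b\},\qquad \iota(u)=u\cup b.$$

In $Z^+$, the states with $X$-part $b$ are those of $\iota(Z)$, and none of them satisfies $q$. Every other $X$-part occurs at a state satisfying $q$. So $\pi$ holds exactly on $\iota(Z)$. Each state of $B$ is outside $C$ with probability $1/K$. By Fact 2 and Lemma 2, $\mathrm{cost}(\varphi^\pi)\geq(K/3)\,\mathrm{cost}(\varphi)$.

Start from the formula $\varphi_0=\langle X_0\rangle p$ of Fact 1 and apply this step $t$ times, obtaining $\varphi_t$. By (2), $\varphi_t$ has $n=2^t$ operators, and each accounts for $O(k)$ symbols. Its cost is at least $K(K/3)^t\geq K\,2^{(k-2)t}=2^kn^{k-2}$. □

EXAMPLE 1. *The first step gives $\varphi_1=\langle X_0\rangle([X_1]\neg q\wedge p)$. With fresh atoms, $O(K)$ operators preserve its satisfiability. Reduce preserves its truth with $K(K+1)$ operators, and every equivalent S5 formula has at least $K^2/3$.*

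The formula $\varphi_t$ has depth $1+\log n$. For formulae of at most that depth, Theorem 1 gives $2^kn^{k+1}$ operators in $\mathcal L_\Box$ itself. On that class the exponent is therefore $k+O(1)$ with the usual connectives too.

The lower bound also applies to game forms. The embedding of individual STIT in [GLS13, Section 3] gives each agent $j$ a private set $X_j$ of action atoms and translates $[\{j\}:stit]$ as $[X_j]$. It is used on *grid models*, in which all valuations of the action atoms occur.

COROLLARY 1. *(Individual STIT) Let $n=2^t$, and consider $t+1$ agents with $k$ action atoms each. There is an individual STIT formula with $n$ operators such that every S5 formula agreeing with its PECP translation on grid models has at least $2^kn^{k-2}$ operators.*

PROOF. Let $\varphi_t$ be over $A$ and let $z$ be a fresh atom. The signatures $X_0,\dots,X_t$ of the relativization $\varphi_t^z$ are disjoint, and their atoms occur only in signatures. So $\varphi_t^z$ translates an individual STIT formula.

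By Fact 2, $C=2^A$ and $\iota(u)=u\cup\{z\}$ restrict it to $\varphi_t$. Every $Z^+$ is a grid model. If an S5 formula with $T$ nodes agrees with $\varphi_t^z$ on these models, Lemma 1(ii) with $h=T$ gives $T\geq\mathrm{cost}(\varphi_t)$. □

### 4.3 Formulae whose signatures are nested

Satisfiability is NEXPTIME-complete for PECP and PSPACE-complete for its nested fragment [GLS13]. Nesting also lowers the cost, but only by a logarithmic factor in the exponent.

THEOREM 3. *(Cost of nested formulae) Let $k\geq1$, and let $e_k$ be the least integer $e\geq2$ with $e^{e-1}\geq2^k$.*

1. *Every nested formula of width at most $k$ with $n$ operators has cost at most $2^kn^{e_k}$.*
2. *Let $|X|=k$. If $n$ is a power of $4k+1$, some formula of length $O(kn)$ with $n$ operators, all of signature $\emptyset$ or $X$, has cost at least $2^kn^{(k-2)/\log(4k+1)}$.*

*Both exponents are $(1+o(1))\,k/\log k$ as $k\to\infty$.*

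PROOF. Item 1 is proved in Appendix B. For item 2, let $\varphi$ be over $A\supseteq X$. Take fresh atoms $Y=\{p_1,\dots,p_k\}$ and $q_1,\dots,q_k$, and put

$$\pi=\bigwedge_{j=1}^k\Big(\neg q_j\wedge\big(p_j\leftrightarrow[\emptyset]\langle X\rangle q_j\big)\Big).$$

After expanding $\leftrightarrow$, this formula has $4k$ operators and length $O(k^2)$.

Let $B$ consist of the *data states* $u\cup y$, for $u\subseteq A$ and $y\subseteq Y$, and the *markers* $x\cup\{q_j\}$, for $x\subseteq X$ and $j\leq k$. Choose $a\subseteq X$ and $b\subseteq Y$ uniformly at random, and put $\iota(u)=u\cup b$. Obtain $C$ from $B$ by deleting:

- all data states with $Y$-part $b$;
- the marker $a\cup\{q_j\}$, for each $j$ with $p_j\notin b$.

Each state is deleted with probability at most $1/K$.

Since some $y\neq b$ exists, every subset of $X$ is the $X$-part of a state of $C$. Hence $[\emptyset]\langle X\rangle q_j$ holds in $Z^+$ iff no marker for $q_j$ was deleted, that is, iff $p_j\in b$. So $\pi$ holds exactly on $\iota(Z)$. Fact 2 and Lemma 2 give $\mathrm{cost}(\varphi^\pi)\geq(K/3)\,\mathrm{cost}(\varphi)$.

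Apply this step $t$ times to $\langle X\rangle p$, always with the same $X$. The result has $n=(4k+1)^t$ operators, length $O(kn)$, and cost at least $K\,2^{(k-2)t}$. □

## 5. TRANSLATIONS OF POLYNOMIAL LENGTH

The upper bounds of Theorems 2 and 3 do not charge for Boolean connectives. We now return to $\mathcal L_\Box$ and count every symbol.

THEOREM 4. *(Bounded width) Every formula $\varphi$ of width at most $k$ with $n\geq1$ operators has an equivalent in $\mathcal L_\Box$ of length at most $|\varphi|\cdot(2n)^{O(2^k)}$.*

PROOF. Call a formula a *piece* if it has width at most $k$ and at most $n/2$ operators. We claim that $\varphi$ is equivalent to a formula of length at most $\lambda|\varphi|$ built from pieces by $\neg$, $\wedge$ and $\Diamond$, where $\lambda=O(kK2^K)$.

This is immediate if all outermost modal subformulae of $\varphi$ are pieces. Otherwise take a minimal occurrence $\chi=\langle X\rangle\theta$ with $n(\chi)>n/2$. Then $\theta$ is a Boolean combination of pieces. For $S\subseteq2^X$, let $\varphi_S$ result from $\varphi$ by replacing that occurrence with $\bigvee_{a\in S}\widehat a$. Each $\varphi_S$ is a piece, and

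$$\varphi\equiv\bigvee_{S\subseteq2^X}\Big(\varphi_S\wedge\bigwedge_{a\in S}\Diamond(\widehat a\wedge\theta)\wedge\bigwedge_{a\in2^X\setminus S}\neg\Diamond(\widehat a\wedge\theta)\Big).$$

Indeed, in each model exactly one $S$ satisfies the last two conjuncts. For that $S$, the formulae $\chi$ and $\bigvee_{a\in S}\widehat a$ hold at the same states. There are at most $2^K$ disjuncts, each of length $O(kK|\varphi|)$. This proves the claim.

Translating the pieces recursively shows, by induction on $t$, that length $\lambda^t|\varphi|$ suffices when $n<2^t$. Take $t=\lfloor\log n\rfloor+1$. □

COROLLARY 2. *(Dichotomy) Let $\kappa:\mathbb N\to\mathbb N$ be non-decreasing. The formulae $\varphi$ of width at most $\kappa(|\varphi|)$ have equivalents of polynomial length in $\mathcal L_\Box$ if and only if $\kappa$ is bounded. The same holds for the nested formulae among them.*

PROOF. If $\kappa$ is bounded, apply Theorem 4. Otherwise fix any $k$. All sufficiently long formulae of Theorem 3(2) satisfy the width bound, and their length is linear in $n$. A polynomial bound would thus have degree at least $(k-2)/\log(4k+1)$ for every $k$, which is impossible. □

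By comparison, the translation with fresh atoms stays polynomial up to logarithmic width.

The exponent in Theorem 4 is much larger than the one in Theorem 2. The following proposition, proved in Appendix C, shows that making it polynomial in $k$ would put P inside non-uniform NC.

PROPOSITION 1. *Suppose there is a constant $c$ such that every formula $\varphi$ of width $k\geq1$ has an equivalent in $\mathcal L_\Box$ of length at most $|\varphi|^{ck^c}$. Then every Boolean circuit of size $s$ has an equivalent circuit of fan-in two and depth $(\log s)^{O(1)}$.*

## 6. CONCLUSIONS

The paper has measured how far truth-preserving translations of PECP into S5 can be improved. At given width and depth, Reduce is optimal in the number of operators. At arbitrary depth the cost has exponent $k+O(1)$, and exponent $(1+o(1))\,k/\log k$ for nested formulae. Polynomial length is attainable under a constant bound on the width, and under no unbounded non-decreasing one.

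Two questions remain open. The first is the additive constant in the exponent of Theorem 2. The second is the exponent of length in $\mathcal L_\Box$, which we have only placed between $k-2$ and $O(2^k)$. Proposition 1 relates the latter to the depth of Boolean circuits.

# APPENDIX

## A. PROOF OF THEOREM 1

For item 1, apply (1) from the inside out. An operator in the scope of $i-1$ others yields at most $K^i\leq K^d$ diamonds. Item 2 rests on the following lemma.

LEMMA 3. *Let $c=\mathrm{cost}(\varphi)\geq1$ and $0<\eta<1$. For all sufficiently large $r$ there is a formula $\pi$ of width $k$ and depth $1$, with $r$ operators, such that $\mathrm{cost}(\varphi^\pi)\geq(1-\eta)\,rKc$.*

PROOF. Let $\varphi$ be over $A$. For $j\leq r$ take disjoint sets $X_j$ of $k$ fresh atoms and further fresh atoms $p_j,q_j$. Put

$$\pi=\bigwedge_{j=1}^r\Big(\neg q_j\wedge\big(p_j\to\langle X_j\rangle q_j\big)\Big).$$

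*The restrictions.* A *label* is a tuple $\ell=(\ell_1,\dots,\ell_r)$ in which $\ell_j$ is a subset of $X_j$ or the symbol $*$. For $u\subseteq A$ define the state

$$u\cdot\ell=u\cup\bigcup_{j:\,\ell_j\neq *}(\ell_j\cup\{p_j\}).$$

This state determines both $u$ and $\ell$.

A *table* is a tuple $S=(S_1,\dots,S_r)$ with $S_j\subseteq2^{X_j}$. There are $2^{rK}$ tables. Put

$$D(S)=\prod_{j}(S_j\cup\{*\}),$$

$$C_S=\{a\cup\{q_j\}: j\leq r,\ a\in S_j\}\;\cup\;\{u\cdot\ell: u\subseteq A,\ \ell\notin D(S)\}.$$

For $b\in D(S)$ let $\iota_b(u)=u\cdot b$. In $C_S\cup\iota_b(Z)$, the formula $\langle X_j\rangle q_j$ holds at $x$ iff $x\cap X_j\in S_j$. So $\pi$ holds at $u\cdot\ell$ iff $\ell\in D(S)$, and it fails at every state containing some $q_j$. Thus $\pi$ holds exactly on $\iota_b(Z)$. By Fact 2, $(C_S,\iota_b)$ restricts $\varphi^\pi$ to $\varphi$.

Suppose that some $\psi\equiv\varphi^\pi$ has $T<(1-\eta)rKc$ nodes. Call a node *large* if it has at least $(1-\eta)rK$ children, and *small* otherwise. Fewer than $c$ nodes are large. We will choose $S$ and $b$ so that $H_c$ contains only large nodes. In the estimates below $K,c,\eta$ are fixed and $r\to\infty$, so $T=O(r)$.

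*Choosing $S$.* The small nodes have at most $T\,2^{(1-\eta)rK}$ queries altogether. For a query $Q$ define the table $S^Q$ by

$$S^Q_j=\{\ell_j : \ell_j\neq * \text{ and } u\cdot\ell\in Q\text{ for some } u\}.$$

Let $\rho=\lceil\sqrt r\,\rceil$. At most $(r2^K)^\rho=2^{o(r)}$ tables differ from $S^Q$ in at most $\rho$ coordinates. For large $r$ we have $T\,2^{(1-\eta)rK+o(r)}<2^{rK}$. So we can fix a table $S$ that differs from $S^Q$ in more than $\rho$ coordinates, for every query $Q$ of every small node. Take $B=C_S$ as the reference model.

*Choosing $b$.* Choose $b\in D(S)$ uniformly at random, and let $Q$ be a query of a small node. If $Q$ meets $C_S$, it is stable.

Otherwise all labels occurring in $Q$ lie in $D(S)$. Then $S^Q_j\subseteq S_j$ for all $j$, and the inclusion is strict for more than $\rho$ indices. Such a query is unstable only if it contains some $u\cdot b$, which requires $b\in D(S^Q)$. This has probability

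$$\prod_{j}\frac{|S^Q_j|+1}{|S_j|+1}\leq\Big(\frac K{K+1}\Big)^{\rho}.$$

There are at most $T(T+1)^c$ pairs $(v,\sigma)$ such that $\sigma$ differs from $\sigma_v(B)$ in at most $c$ places. These pairs do not depend on $b$, and their number is polynomial in $r$. By the union bound, for large $r$ some $b$ makes $Q_v(\sigma)$ stable for all such pairs with $v$ small.

For this $b$, the set $H_c$ contains only large nodes, so $|H_c|<c$. Lemma 1(ii) gives $\mathrm{cost}(\varphi)<c$, a contradiction. □

By (2), the step from $\varphi$ to $\varphi^\pi$ multiplies the number of operators by $r+1$. It raises the depth by one. For large $r$ it therefore multiplies the ratio $\mathrm{cost}(\varphi)/n(\varphi)$ by at least $(1-\eta)^2K$.

Start from the formula of Fact 1, whose ratio is at least $K$, and take $d-1$ steps. The result has width $k$, depth $d$ and ratio at least $(1-\eta)^{2(d-1)}K^d$. Choosing $\eta$ small enough proves item 2. □

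## B. PROOF OF THE UPPER BOUNDS IN THEOREMS 2 AND 3

We treat both cases together, with the following parameters:

- general case: $E=2K$, $e=k+2$, $\delta=1/2$;
- nested case: $E=2$, $e=e_k$, $\delta=1/e$.

In both cases $K\delta^{e-1}\leq1$. Moreover, for $x,y\geq0$,

$$x\geq\delta(x+y)\implies(x+y)^e\geq x^e+Ey^e. \tag{3}$$

In the general case the premise gives $x\geq y$, so $(x+y)^e-x^e\geq(2^e-1)y^e\geq2Ky^e$. In the nested case it gives $ex\geq y$, so $(x+y)^e\geq x^e+y^e+exy^{e-1}\geq x^e+2y^e$.

Fix the formula $\varphi$ to be translated. In the nested case let $X^*$ be its largest signature. A *normal form* of a subformula $\chi=\langle X\rangle\theta$ is an equivalent formula of $\mathcal L^*_\Box$ that applies one connective to formulae beginning with $\Diamond$ and to atoms of $X$. In the nested case we allow atoms of $X^*$ instead.

We prove by induction that $\chi$ has a normal form with at most $K\,n(\chi)^e$ operators. Summing over the outermost modal subformulae of $\varphi$ then gives both theorems.

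Write $\theta=g(\bar p,\chi_1,\dots,\chi_m)$, where $g$ is a Boolean function, $\bar p$ lists atoms, and the $\chi_i$ are the outermost modal occurrences in $\theta$. Let $\chi_i$ have signature $X_i$ and $n_i$ operators, with $n_1\geq\dots\geq n_m$. Let $\psi_i$ be its normal form from the induction hypothesis.

We write $\psi_i[b]$ for the truth value of $\psi_i$ when its atoms outside diamonds are evaluated according to $b$. This value is a function of $b$ and of the values of the roots of $\psi_i$.

*The construction.* Let $0\leq j\leq m$. We guess the truth values of $\chi_1,\dots,\chi_j$, so that these subformulae need not be copied. For $\tau\in\{\bot,\top\}^j$ put

$$\theta_\tau=g(\bar p,\tau_1,\dots,\tau_j,\psi_{j+1},\dots,\psi_m).$$

In the general case, for $a\subseteq X$ and $b_i\subseteq X_i$, put

$$\Delta(a,\bar b,\tau)=\Diamond(\widehat a\wedge\widehat{b_1}\wedge\dots\wedge\widehat{b_j}\wedge\theta_\tau).$$

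Then $\chi$ holds at $w$ iff, for some $\bar b$, the formula $\Delta(w\cap X,\bar b,\tau)$ is true with $\tau=(\psi_1[b_1],\dots,\psi_j[b_j])$.

In the nested case, for $b\subseteq X^*$, put

$$\Delta(b,\tau)=\Diamond(\widehat b\wedge\theta_\tau).$$

Then $\chi$ holds at $w$ iff, for some $b$ with $b\cap X=w\cap X$, the formula $\Delta(b,\tau)$ is true with $\tau=(\psi_1[b],\dots,\psi_j[b])$.

In either case, the truth of $\chi$ is a Boolean function of the permitted atoms, the roots of $\psi_1,\dots,\psi_j$, and at most $KE^j$ formulae $\Delta$. This gives a normal form whose number of operators is at most

$$\sum_{i\leq j}Kn_i^e+KE^j\Big(1+\sum_{i>j}Kn_i^e\Big). \tag{4}$$

*Choosing $j$.* Let $s_j=1+\sum_{i>j}n_i$, so that $s_0=n(\chi)$. Take the least $j$ such that $j=m$ or $n_{j+1}\leq\delta s_j$. Then $n_i\leq\delta s_j$ for all $i>j$, and hence

$$1+\sum_{i>j}Kn_i^e\leq1+K(\delta s_j)^{e-1}(s_j-1)\leq s_j^e.$$

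For $1\leq i\leq j$, minimality gives $n_i>\delta s_{i-1}=\delta(n_i+s_i)$. By (3), $s_{i-1}^e\geq n_i^e+Es_i^e$. Chaining these inequalities yields

$$s_0^e\geq\sum_{i\leq j}n_i^e+E^js_j^e.$$

So (4) is at most $Ks_0^e$, as required. □

## C. PROOF OF PROPOSITION 1

We use the balancing result of [BKS24, Section 4]: every formula of $\mathcal L_\Box$ of length $L$ is S5-equivalent to a formula, with connectives of arity at most two, whose syntax tree has depth $O(\log L)$.

At polynomial expense, arrange the given circuit in layers $0,\dots,N$ as follows. Layer $0$ consists of input literals. Each later layer consists only of OR gates or only of AND gates, with wires coming from the preceding layer. The output gate is in layer $N$.

Name the gates of layer $i$ by subsets of $X_i$, where the $X_i$ are disjoint sets of $k=O(\log s)$ atoms. With fresh atoms $q_i$, define $\gamma_0=\langle X_0\rangle q_0$ and

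$$\gamma_i=\begin{cases}\langle X_i\rangle(q_i\wedge\gamma_{i-1})&\text{for an OR layer},\\ [X_i](q_i\to\gamma_{i-1})&\text{for an AND layer}.\end{cases}$$

Given an input, form the model whose states are:

- $a\cup\{q_0\}$, for each true literal $a$;
- $a\cup b\cup\{q_i\}$, for each wire from a gate $b$ to a gate $a$ of layer $i$;
- the name $o\subseteq X_N$ of the output gate.

By induction on $i$, if $w\cap X_i$ names a gate of layer $i$, then $\gamma_i$ holds at $w$ iff that gate is true. Hence $\gamma_N$ holds at $o$ iff the circuit accepts.

The formula $\gamma_N$ has length polynomial in $s$. By the hypothesis and by balancing, it has an S5 equivalent whose syntax tree has depth $(\log s)^{O(1)}$.

Evaluate that formula at $o$, expanding each $\Diamond$ into a balanced disjunction over the polynomially many possible states. Guard each disjunct by the condition that its state is present, which is a constant or an input literal. The atoms become constants, and the depth grows by a factor $O(\log s)$. The result is the required circuit. □
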